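# Singular Instrumental Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental set, in the sense of Brito and Pearl, supplies $n$ linear equations for $n$ causal effects. Each equation comes from one instrument with its own conditioning set. We ask whether these equations must be independent, and show that they need not be: there is an instrumental set whose system is singular for every value of the parameters. In fact, the determinant of the system can be made to equal any symbolic determinant, up to a nonvanishing factor. Deciding whether a given instrumental set can be used as it stands is therefore equivalent to Edmonds' problem. We also give a graphical condition under which the equations are independent. It contains both the case proved by Brito and Pearl and the case of a common conditioning set.

## 1 Introduction

A set of instruments has to meet two requirements. Each instrument must give a correct equation for the unknown effects, and the equations must be linearly independent. In a causal diagram the first requirement is checked by d-separation. This paper is about the second, known as the rank condition.

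When all instruments share one conditioning set, the rank condition is well understood. By the trek separation theorem of Sullivant, Talaska and Draisma [11], it holds exactly when the diagram contains a suitable system of non-intersecting paths.

Brito and Pearl [2] allowed each instrument its own conditioning set. They defined instrumental sets by a similar condition on paths, and proved that the effects are identified whenever such a set exists. Their proof begins by exchanging some of the instruments for other variables, and it establishes the rank condition only after this exchange. That is enough for identification. It leaves open whether the equations of the instruments one started with can be solved.

Later work has dealt with the existence of instrumental sets and the search for them. Chen, Kumor and Bareinboim [3] restated the path condition in the language of [11], and Ankan et al. [1] proved that it matches trek separation when there is no conditioning. It is NP-hard to decide whether given instruments admit suitable paths and conditioning sets [13], and to find an instrumental set with a common conditioning set [7]. Trek separation has been extended to matrices whose paths are confined to subgraphs [4, 10], but not to partial covariances whose conditioning set changes from row to row. To our knowledge, the rank condition for the given instruments has not been examined.

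We show that it can fail, determine how hard it is to decide, and give a condition on the paths that guarantees it.

## 2 Linear Models

A causal diagram $G$ has arrows, which form no directed cycle, and bidirected arcs. Each variable $V$ is a linear combination of its parents plus a normal error $e_V$. Two distinct errors may be correlated only if their variables are joined by a bidirected arc. Let $C$ be the matrix of coefficients and $\Psi=(\psi_{UV})$ the error covariance matrix, assumed positive definite. The variables have covariance matrix

$$\Sigma=(I-C)^{-1}\Psi(I-C)^{-T}. \tag{1}$$

A parametrization $\theta$ consists of the error variances and one parameter for each edge. We call it *positive* if all edge parameters are positive.

The partial covariance of $U$ and $V$ given a set $\mathbf W$ is

$$\sigma_{UV\cdot\mathbf W}=\sigma_{UV}-\Sigma_{U\mathbf W}\,\Sigma_{\mathbf W\mathbf W}^{-1}\,\Sigma_{\mathbf WV}. \tag{2}$$

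It is a rational function of $\theta$. Any such function is either identically zero or nonzero almost everywhere.

## 3 Graph Background

A *walk* may traverse edges in either direction, and may repeat edges and variables. A *path* repeats no variable. We write $T(p)$ for the product of the edge parameters along a walk $p$.

At each visit to a variable $V$, we record whether the entering edge and the leaving edge have an arrowhead at $V$. At the two ends of the walk, the missing edge counts as having no arrowhead. This gives four kinds of visit.

| Visit | Arrowhead on entering | Arrowhead on leaving |
|---|---|---|
| left | no | yes |
| right | yes | no |
| collider | yes | yes |
| fork | no | no |

**Definition 1** *A walk is* open *given $\mathbf W$ if all its collider visits are in $\mathbf W$ and all its other visits are outside $\mathbf W$.*

This is the usual form of d-connection for walks (see [15]).

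**Definition 2** *Walks $p_1,\dots,p_n$ have* no sided intersection *if, counting all their visits together, every variable receives either at most one visit, or one left visit and one right visit.*

For walks without colliders this is the notion of [11].

## 4 Instrumental Sets

Fix a variable $Y$ and parents $X_1,\dots,X_n$ of $Y$, called the *causes*. Let $\lambda_j$ be the coefficient of $X_j\to Y$, and let $\overline G$ be $G$ without these $n$ arrows.

A pair $(Z,\mathbf W)$ with $Z\notin\mathbf W$ is *valid* if it contains no descendant of $Y$ and $\mathbf W$ d-separates $Z$ from $Y$ in $\overline G$. In that case $Z$ is uncorrelated with $Y-\sum_j\lambda_jX_j$ given $\mathbf W$. So $n$ valid pairs give the system

$$\Phi:\qquad \sum_{j=1}^n \sigma_{Z_iX_j\cdot\mathbf W_i}\,\lambda_j=\sigma_{Z_iY\cdot\mathbf W_i},\qquad i=1,\dots,n.$$

Let $Q=(\sigma_{Z_iX_j\cdot\mathbf W_i})$ be its matrix. Up to a rescaling of rows and columns, this is the matrix $Q$ of [2].

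The next definition is Definition 3 of [2], with the last edge $X_i\to Y$ omitted from each path.

**Definition 3** *Triples $(Z_i,\mathbf W_i,p_i)$, $i=1,\dots,n$, form an* instrumental set *if:*

*(i) $p_i$ is a path from $Z_i$ to $X_i$ without colliders;*

*(ii) the pair $(Z_i,\mathbf W_i)$ is valid, and $p_i$ contains no member of $\mathbf W_i$;*

*(iii) for $i<j$, every variable common to $p_i$ and $p_j$ receives a left visit from $p_i$ and a right visit from $p_j$.*

Condition (iii) implies that the paths have no sided intersection.

Call the instrumental set *reduced* if, for $i<j$, the paths $p_i$ and $p_j$ share no variable except possibly $Z_i$. Lemma 2 of [2] obtains a reduced set by moving instruments forward along their paths. Lemma 8 of [2] shows that $\det Q\not\equiv0$ for reduced sets.

It is easy to see that (iii) is not necessary for the rank condition. Take

$$Z_1\leftarrow F\to Z_2,\qquad F\to M\to X_1,\qquad F\to X_2,$$

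with $X_j\to Y$ and $X_j\leftrightarrow Y$ for both causes, $\mathbf W_1=\emptyset$ and $\mathbf W_2=\{M\}$. Every path from an instrument to a cause has a fork at $F$. Yet $Q$ is triangular with a nonzero diagonal.

## 5 The Rank Condition

Our first result is that (iii) is not sufficient either.

**Theorem 1** *There is an instrumental set with nine instruments such that $\det Q=0$ for every parametrization. It can be chosen so that each $\mathbf W_i$ consists of ancestors of $Z_i$, and no variable can be dropped from $\mathbf W_i$ without making the pair invalid.*

This does not contradict the identification theorem of [2]. The effects are identified, but not by these nine equations. The passage to a reduced set is thus a necessary part of the method, and not merely a convenience of the proof.

One might hope to list the exceptions and amend the definition. The next result shows that they are as varied as polynomial identities in general. Polynomials are given as sums of monomials, with exponents in unary.

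**Theorem 2** *Let $L$ be a square matrix of integer polynomials in $t_1,\dots,t_m$. One can construct in polynomial time a diagram and an instrumental set such that*

$$\det Q=u(\theta)\,\det L\big(t_1(\theta),\dots,t_m(\theta)\big).$$

*Here $u$ and the $t_k$ are rational functions. On positive parametrizations, $u$ is finite and nonzero, and the range of $(t_1,\dots,t_m)$ is exactly $(0,\infty)^m$.*

*Edmonds' problem* [5] asks whether a square matrix of integer affine forms has a determinant that is not identically zero.

**Corollary 1** *Suppose we are given a diagram and an instrumental set, including its conditioning sets and paths.*

*(a) Deciding whether $\det Q\not\equiv0$ is equivalent to Edmonds' problem under polynomial-time many-one reductions. The same holds for arbitrary valid pairs.*

*(b) Deciding whether $\det Q\ne0$ at every positive parametrization is $\forall\mathbb R$-complete, that is, complete for the universal theory of the reals.*

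Unlike the hardness results of [7, 13], part (a) involves no search. The question can be settled with high probability by substituting random parameters. What is obstructed is a graphical answer. Trek separation gives a short, efficiently checkable certificate for every singular system with a common conditioning set. Such certificates for all singular instrumental sets would give certificates for all singular instances of Edmonds' problem. By Kabanets and Impagliazzo [6], this would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no arithmetic formulas of polynomial size.

The failure can, however, be traced to one configuration. Given walks $p_i$ from $Z_i$ to $X_i$, let $\Delta$ be the directed multigraph with a *step* $U\Rightarrow V$ each time one of the walks moves from $U$ to $V$. A *circuit* is a simple directed cycle of $\Delta$, other than one that goes down and up a single arrow of $G$.

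**Theorem 3** *For $i=1,\dots,n$, let $p_i$ be a walk from $Z_i$ to $X_i$ that is open given $\mathbf W_i$. Assume that:*

*(a) the walks have no sided intersection;*

*(b) any two walks that visit variables of the same circuit have the same conditioning set.*

*Then $\det Q\not\equiv0$. In particular, if the pairs are valid, $\Phi$ determines $\lambda_1,\dots,\lambda_n$ almost everywhere.*

The walks may contain colliders, and need not be ordered. With a common conditioning set, (b) is automatic and we recover the criterion of [11], which our proof uses.

Reduced instrumental sets are covered because they have no circuit. Indeed, in a reduced set a step of $p_j$ can only be followed in $\Delta$ by a step of some $p_i$ with $i\le j$. A directed cycle would therefore lie within a single path, which is impossible.

The example of Theorem 1 has exactly one circuit, so (b) cannot be omitted.

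## 6 Preliminary Results

### 6.1 Partial Covariances and Walks

The first lemma is a conditional form of Wright's rule [14]. Related formulas appear in [8, 15], and a proof is in the appendix. Let $k(p)$ be the number of collider visits of $p$.

**Lemma 1** *If all error variances equal 1, then, as a power series in the edge parameters,*

$$\sigma_{UV\cdot\mathbf W}=\sum_p(-1)^{k(p)}T(p),$$

*where $p$ ranges over the walks from $U$ to $V$ that are open given $\mathbf W$.*

The theorem of [11] states that a minor $\det\Sigma_{\mathbf A\mathbf B}$ is not identically zero if and only if $\mathbf A$ can be matched to $\mathbf B$ by collider-free walks with no sided intersection. We use it in the following form.

**Lemma 2** *Let $p_i$ be walks from $Z_i$ to $X_i$, all open given the same set $\mathbf W$, with no sided intersection. Then $\det(\sigma_{Z_iX_j\cdot\mathbf W})\not\equiv0$, even if all error variances are fixed at 1.*

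**Proof:** The determinant equals $\det\Sigma_{\mathbf Z\cup\mathbf W,\,\mathbf X\cup\mathbf W}/\det\Sigma_{\mathbf W\mathbf W}$. Cut the walks at their colliders, and add a walk of length zero at each unvisited member of $\mathbf W$. The pieces match $\mathbf Z\cup\mathbf W$ to $\mathbf X\cup\mathbf W$ with no sided intersection, so the numerator is not identically zero. Dividing each variable by the standard deviation of its error only rescales rows and columns. $\square$

### 6.2 Masking Lemma

Conditioning on a variable can make one entry of a row of $Q$ vanish, but it usually distorts the other entries. We show that the distortion can be undone exactly, at the cost of one more instrument and one more cause.

A *frame* consists of a diagram $H$, two lists $z_1,\dots,z_r$ and $x_1,\dots,x_r$ of its variables, and a set $\mathcal M$ of off-diagonal positions $(i,j)$, called *masked*. We require collider-free paths from $z_i$ to $x_i$ that satisfy condition (iii) of Definition 3. The *matrix of the frame* is

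$$N_{ij}=\begin{cases}0&\text{if }(i,j)\in\mathcal M,\\ \sigma_{z_ix_j}&\text{otherwise.}\end{cases}$$

**Lemma 3** *From a frame one can construct, in polynomial time, a diagram containing $H$ and an instrumental set of size $r+|\mathcal M|$ such that $\det Q=u\cdot\det N$. The factor $u$ is rational, and is finite and nonzero whenever all edge parameters are nonzero.*

**Proof:** For each $j$, add a directed chain from $x_j$ to a new variable $X_j$. On this chain place two consecutive new variables $M_{ij}\to W_{ij}$ for each $i$ with $(i,j)\in\mathcal M$:

$$x_j\to M_{ij}\to W_{ij}\to M_{i'j}\to W_{i'j}\to\cdots\to X_j .$$

For each masked position, add a new variable $X_{ij}$ and the arc $M_{ij}\leftrightarrow X_{ij}$. The causes are all the $X_j$ and $X_{ij}$. Each cause has an arrow and a bidirected arc to a new variable $Y$.

The instruments come in $r$ groups. Group $i$ and its common conditioning set are

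$$\mathbf V_i=\{z_i\}\cup\{M_{ij}:(i,j)\in\mathcal M\},\qquad \mathbf W_i=\{W_{ij}:(i,j)\in\mathcal M\}.$$

The path of $z_i$ is its path in the frame followed by chain $i$. The path of $M_{ij}$ is $M_{ij}\leftrightarrow X_{ij}$.

*This is an instrumental set.* Condition (i) is clear. In $\overline G$, a path from an instrument to $Y$ must pass through a cause just before $Y$. That cause is a collider, has no children, and is not conditioned on. So all pairs are valid. Since $(i,i)$ is not masked, no path meets its own conditioning set.

For (iii), list the paths $M_{ij}\leftrightarrow X_{ij}$ first. Such a path meets only the path of $z_j$, and only at $M_{ij}$. There it makes a left visit, and the other path makes a right visit. The visits inside $H$ are of the same kinds as in the frame.

*The rows of one group.* Fix $i$, write $\mathbf V=\mathbf V_i$ and $\mathbf W=\mathbf W_i$, and put

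$$\Gamma_i=\Sigma_{\mathbf V\mathbf V\cdot\mathbf W}\,\Sigma_{\mathbf V\mathbf V}^{-1}.$$

Both factors are positive definite, so $\det\Gamma_i>0$.

Suppose $(i,j)$ is masked. Then $X_j$ is a multiple of $W_{ij}$ plus a combination of the errors further down chain $j$. Those errors are independent of $\mathbf V\cup\mathbf W$. Hence $\Sigma_{\mathbf VX_j\cdot\mathbf W}=0$.

Let $X$ be any other cause. Each $W_{ij}\in\mathbf W$ is a multiple of $M_{ij}\in\mathbf V$ plus its own error, and these errors are independent of $(\mathbf V,X)$. So the residual of the regression of $X$ on $\mathbf V$ is uncorrelated with $\mathbf W$ as well as with $\mathbf V$. It follows that

$$\Sigma_{\mathbf VX\cdot\mathbf W}=\Gamma_i\,\Sigma_{\mathbf VX}.$$

Therefore $\det Q=\det\tilde Q\cdot\prod_i\det\Gamma_i$. Here $\tilde Q$ is the matrix of ordinary covariances between instruments and causes, with column $X_j$ set to zero in group $i$ whenever $(i,j)$ is masked.

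*The matrix $\tilde Q$.* No $z_i$ is correlated with any $X_{kl}$, so $\tilde Q$ is block triangular. Its block on rows $z_i$ and columns $X_j$ is $N$, with column $j$ multiplied by the product of the coefficients along chain $j$.

In the other diagonal block, the covariance of $M_{ij}$ and $X_{kl}$ is zero unless $M_{kl}$ equals $M_{ij}$ or precedes it on the same chain. That block is thus triangular, with diagonal entries $\psi_{M_{ij}X_{ij}}$. The lemma follows. $\square$

## 7 Proof of Theorem 1

### 7.1 A Singular Frame

Let $H_0$ be the diagram with the seven edges

$$A\to S,\qquad S\xrightarrow{\,a\,}U_1,\qquad S\xrightarrow{\,b\,}U_2\xrightarrow{\,c\,}U_3,$$

$$U_1\leftrightarrow U_3,\qquad B\leftrightarrow U_2,\qquad S\leftrightarrow E .$$

The lists and paths are as follows.

| $i$ | $z_i$ | Path | $x_i$ |
|---|---|---|---|
| 1 | $U_3$ | $U_3\leftarrow U_2\leftarrow S\leftrightarrow E$ | $E$ |
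| 2 | $U_1$ | $U_1\leftrightarrow U_3$ | $U_3$ |
| 3 | $A$ | $A\to S\to U_1$ | $U_1$ |
| 4 | $B$ | $B\leftrightarrow U_2$ | $U_2$ |

Path 1 meets paths 2, 3 and 4 at $U_3$, $S$ and $U_2$ respectively. Path 2 meets path 3 at $U_1$. In each case the earlier path makes a left visit and the later path a right visit, so (iii) holds. The only circuit is $U_1\Rightarrow U_3\Rightarrow U_2\Rightarrow S\Rightarrow U_1$.

Mask the five positions $(1,2)$, $(1,4)$, $(2,3)$, $(2,4)$ and $(3,2)$. Write

$$\alpha=\sigma_{AS},\qquad \beta=\psi_{BU_2},\qquad \tau=\psi_{SE},\qquad \gamma=\sigma_{U_1U_3}=\psi_{U_1U_3}+abc\,\sigma_{SS}.$$

Since $\sigma_{AE}=\sigma_{BE}=\sigma_{BU_1}=0$, the matrix of the frame is

$$N_0=\begin{pmatrix}
bc\tau&0&\gamma&0\\
a\tau&\gamma&0&0\\
0&0&a\alpha&b\alpha\\
0&c\beta&0&\beta
\end{pmatrix}. \tag{3}$$

Only two permutations contribute to its determinant, and they cancel:

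$$\det N_0=(bc\tau)(\gamma)(a\alpha)(\beta)-(\gamma)(a\tau)(b\alpha)(c\beta)=0 .$$

Lemma 3 now gives an instrumental set of size $4+5=9$ with $\det Q\equiv0$.

It is instructive to see what the reduction of [2] does here. It replaces the instrument $U_3$ by $S$. The first row of (3) becomes $(\tau,0,a\sigma_{SS},0)$, and the determinant becomes $a\alpha\beta\tau\,\psi_{U_1U_3}$, which is not identically zero.

### 7.2 Indispensable Conditioning Sets

For each of the nine triples $(Z,\mathbf W,p)$, add two new variables $Z'$ and $D$ with the edges

$$Z\to Z'\leftarrow D\leftrightarrow Y,\qquad W\to D\quad(W\in\mathbf W).$$

The new triple has instrument $Z'$ and conditioning set $\mathbf W\cup\{D\}$, which consists of ancestors of $Z'$. Its path is $Z'\leftarrow Z$ followed by $p$. The kinds of the old visits do not change, so (iii) still holds.

To check validity, consider a path from $Z'$ to $Y$ in $\overline G$. If it reaches $Y$ from a cause, it is blocked as before. If it reaches $Y$ from the variable $D$ of another triple, it is blocked by a collider at that variable or at its child. If it reaches $Y$ from its own $D$, then either $D$ or the preceding member of $\mathbf W$ is a conditioned non-collider.

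The errors of $D$ and $Z'$ are independent of all old variables except $Y$. So each row of $Q$ is merely multiplied by the coefficient of $Z\to Z'$, and $\det Q$ remains zero.

If $D$ is dropped from the conditioning set, the path $Z'\leftarrow D\leftrightarrow Y$ is open. Suppose instead that some $W\in\mathbf W$ is dropped. There is a collider-free path from $Z$ to $W$ that meets no other member of $\mathbf W$. If $Z$ and $W$ lie on the same chain, it is a single arrow. Otherwise it climbs the chain of $Z$ (if any), crosses the tree formed by the arrows of $H_0$, and descends the chain of $W$. Preceded by $Z'\leftarrow Z$ and followed by $W\to D\leftrightarrow Y$, it is open. $\square$

## 8 Proof of Theorem 2

We first write $\det L$ as the determinant of a masked covariance matrix, ignoring condition (iii). We then supply the missing paths with copies of $H_0$, which contribute only a nonvanishing factor.

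### 8.1 Simplifying the Entries

We use a standard bordering argument (compare [12]). Suppose entry $(i,j)$ is written as $e-vw$. Replace it by $e$, and add a last row and column. Put $v$ in row $i$ of the new column, $w$ in column $j$ of the new row, $1$ in the corner, and zeros elsewhere. The determinant is unchanged.

Taking $w$ to be a single indeterminate, we can move each nonconstant monomial to a new entry and strip off its indeterminates one at a time. Every entry is then an indeterminate or an integer. Integers are treated as follows:

- An entry $-2=0-1\cdot1-1\cdot1$ is removed in two steps.
- Any other negative entry $d$ is written as $0-|d|\cdot1$.
- An entry $d\ge2$ is written as $\varepsilon-(-2)\lfloor d/2\rfloor$, with $\varepsilon\in\{0,1\}$.

After polynomially many steps we have

$$L=L_0+t_1L_1+\dots+t_mL_m,$$

where the $L_k$ are $s\times s$ matrices of zeros and ones.

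### 8.2 A Masked Covariance Matrix

Take parentless variables $F,F',R_0,\dots,R_m$. Add arcs $F\leftrightarrow R_k$ with parameters $f_k$, and arcs $F'\leftrightarrow R_k$ with parameters $g_k$. Consider the following matrix of order $r=(m+2)s$:

$$P=\begin{pmatrix}
f_0I&&&f_0I\\
&\ddots&&\vdots\\
&&f_mI&f_0I\\
g_0L_0&\cdots&g_mL_m&0
\end{pmatrix}.$$

Eliminating the blocks $f_kI$ on the diagonal gives

$$\det P=(-g_0f_0\cdots f_m)^s\,\det L(t_1,\dots,t_m),\qquad t_k=\frac{g_kf_0}{f_kg_0}. \tag{4}$$

For each row $i$ of $P$, create a variable $z_i$. It is a child of $F'$ if $i$ is in the last block row, and a child of $F$ otherwise. For each column $j$, create a variable $x_j$. It is a child of $R_k$ if $j$ is in the block column containing $g_kL_k$, and a child of $R_0$ if $j$ is in the last block column.

Mask the positions where $P$ is zero. The masked matrix of the $\sigma_{z_ix_j}$ is then $P$, with its rows and columns multiplied by the coefficients of the new arrows. Call it $P'$.

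### 8.3 Supplying the Paths

For each $i=1,\dots,r$, attach a copy of $H_0$ in which $B$ is identified with $z_i$ and $E$ with $x_i$. Since $B$ and $E$ have only bidirected arcs in $H_0$, this does not change $P'$.

Each copy brings three *inner rows* $U_3,U_1,A$, three *inner columns* $U_3,U_1,U_2$, its five masked positions, and its four paths. Paths of different copies are disjoint. Together they match all rows to all columns, and never at a masked position. After reordering rows and columns we therefore have a frame. Let $N$ be its matrix.

The inner rows of copy $i$ vanish outside its inner columns and column $x_i$. Its inner columns vanish outside its inner rows and row $z_i$. The remaining entries of these rows and columns are those of (3). In particular, the inner block is

$$J_i=\begin{pmatrix}0&\gamma&0\\ \gamma&0&0\\ 0&a\alpha&b\alpha\end{pmatrix},\qquad \det J_i=-\gamma^2b\alpha ,$$

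in the parameters of copy $i$. This determinant is nonzero on positive parametrizations.

Taking the Schur complement of $J_i$ can change only the entry $(z_i,x_i)$. The corresponding entry of (3) is zero, so the amount added is $\pm\det N_0/\det J_i=0$. Hence

$$\det N=\pm\det P'\,\prod_{i=1}^r\det J_i .$$

Together with (4) and Lemma 3, this gives the required formula. Any positive values of the $f_k$ and $g_k$ are compatible with a positive definite $\Psi$, since the error variances may be taken large. So $(t_1,\dots,t_m)$ ranges over $(0,\infty)^m$. $\square$

### 8.4 Proof of Corollary 1

Theorem 2 reduces Edmonds' problem to the problem in (a).

For the converse, take any $n$ valid pairs. We use unknown vectors indexed by the variables of $G$. These are a vector $\xi$ supported on the causes and, for each $i$, a vector $\eta_i$ supported on $\mathbf W_i$ and two unrestricted vectors $v_i,w_i$. Impose

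$$(I-C)^Tv_i=\xi-\eta_i,\qquad (I-C)w_i=\Psi v_i,\qquad w_i=0\ \text{ on }\ \mathbf W_i\cup\{Z_i\}. \tag{5}$$

This is a square homogeneous system whose coefficients are integer affine forms in $\theta$. By (1), its first two equations say that $w_i=\Sigma(\xi-\eta_i)$. Given $\xi$, the equations on $\mathbf W_i$ then determine $\eta_i$, $v_i$ and $w_i$. By (2), the equation at $Z_i$ becomes $(Q\xi)_i=0$.

So (5) is singular exactly when $Q$ is. The parametrizations form a nonempty open set, so the determinant of (5) is the zero polynomial exactly when $\det Q\equiv0$. This proves (a).

For (b), the existence of a positive parametrization at which (5) has a nonzero solution is an existential sentence of polynomial size. For hardness, it is $\exists\mathbb R$-complete to decide whether an integer polynomial $f$ of degree at most four has a real zero [9]. This happens exactly when $f(t-t')$ has a zero with all coordinates of $t$ and $t'$ positive. Apply Theorem 2 to the $1\times1$ matrix with this entry. $\square$

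## 9 Proof of Theorem 3

As in [2], we follow a product of path parameters through the expansion of $\det Q$. We use only the edges that lie on no cycle of $\Delta$, and show that the coefficient of their product splits into nonzero factors.

Set all error variances to 1, and set to zero the parameters of all edges not used by $p_1,\dots,p_n$. It suffices to show that $\det Q$ is then a nonzero power series.

### 9.1 Components of $\Delta$

By (a), no edge is traversed twice in the same direction, and the $Z_i$ are distinct. Call a strongly connected component $K$ of $\Delta$ *uniform* if all walks that visit it have the same conditioning set.

**Lemma 4** *A component that is not uniform is a directed path of $G$, possibly a single variable, and is visited by exactly two walks. One descends the whole path by right visits, and the other ascends it by left visits.*

**Proof:** Suppose an arrow is traversed in both directions. At either of its ends, it is used once for entering and once for leaving, with the same mark. If that end has two visits, one left and one right, these two uses belong to different visits. So in all cases the walks that visit either end are exactly the walks that traverse the arrow.

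Every step inside $K$ lies on a circuit or on such a doubly traversed arrow. Suppose all walks visiting one end of a step have conditioning set $\mathbf W$. By (b) and the previous paragraph, the same holds at the other end. If $K$ contains a circuit, we may start from one of its variables and conclude that $K$ is uniform.

So if $K$ is not uniform, all its edges are doubly traversed arrows, and the same two walks visit each of its variables. By (a), each variable has at most one such arrow coming in and at most one going out. Hence $K$ is a directed path. Downward steps join right visits and upward steps join left visits, which proves the last claim. $\square$

Call an edge between two components a *bridge*. Each bridge is traversed exactly once. Let $T^*$ be the product of the parameters of the bridges.

A walk $p_i$ that visits a component $K$ does so in one uninterrupted stretch. Its *entrance* to $K$ is the bridge before this stretch, or its starting point. Its *exit* is the bridge after the stretch, or its end point. We give both the label $i$.

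### 9.2 The Coefficient of $T^*$

By Lemma 1,

$$\det Q=\sum_{\pi}\operatorname{sgn}(\pi)\sum_{q_1,\dots,q_n}\ \prod_{i=1}^n(-1)^{k(q_i)}T(q_i),$$

where $q_i$ runs from $Z_i$ to $X_{\pi(i)}$ and is open given $\mathbf W_i$. Regard this as a series in the bridge parameters. The coefficient of $T^*$ collects the systems $q_1,\dots,q_n$ that use each bridge exactly once. Fix such a system, and order the components topologically.

**Proposition:** *Each bridge is crossed in its original direction.*

**Proof:** Let $\mathbf K$ be the union of an initial segment of the components. The number of steps leaving $\mathbf K$, minus the number entering it, equals the number of $Z_i$ in $\mathbf K$ minus the number of $X_j$ in $\mathbf K$. This holds for the $p_i$ and for the $q_i$.

For the $p_i$, this difference is the number of bridges with exactly one end in $\mathbf K$. The $q_i$ use each of those bridges once, so they must cross all of them outwards. $\square$

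Inside a component $K$, the $q_i$ therefore join the entrances to the exits according to a permutation $\pi_K$ of the labels. The permutation $\pi$ is the composition of the $\pi_K$ in topological order.

**Proposition:** *The walk that uses an entrance or exit labelled $i$ has conditioning set $\mathbf W_i$. If $K$ is not uniform, then $\pi_K$ is the identity.*

**Proof:** We use induction along the order of the components. The claim holds for the entrances of $K$, since each is a starting point or an exit of an earlier component. If $K$ is uniform, the claim passes to its exits.

Otherwise, let $p_j$ be the descending walk of Lemma 4. It is open and has no collider in $K$, so $\mathbf W_j$ contains no variable of $K$. The walk that uses entrance $j$ arrives with an arrowhead and has conditioning set $\mathbf W_j$. It cannot make a collider visit in $K$, so it descends to exit $j$. The other walk must take the remaining exit. $\square$

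Conversely, choose in each component a permutation allowed by this proposition. Join the entrances to the exits accordingly, by pieces that are open given the conditioning sets of their entrances. These choices fit together into exactly one contributing system. Signs and parameters multiply, so the coefficient of $T^*$ is

$$\prod_K d_K,$$

where $d_K$ is the signed sum over the choices inside $K$.

### 9.3 The Factors Do Not Vanish

Suppose $K$ is not uniform. Then $d_K$ is the term of the descending piece times the series of all open pieces from the other entrance to the other exit. The straight ascent is the unique shortest such piece. Hence $d_K\neq0$.

Suppose $K$ is uniform, with conditioning set $\mathbf W$. Form a diagram from $K$ and its edges by attaching a new leaf for each entrance and each exit. If the entrance or exit has an arrowhead at its variable in $K$, attach the leaf by a bidirected arc. Otherwise make the leaf a child of that variable.

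A leaf cannot be an interior variable of an open walk, since it would be a collider outside $\mathbf W$. Now apply Lemma 1 to the matrix of partial covariances, given $\mathbf W\cap K$, between the entrance leaves and the exit leaves. Its determinant is $d_K$ times the product of the parameters of the new edges.

The stretches of the $p_i$ in $K$, extended to the leaves, are open and have no sided intersection. By Lemma 2 the determinant is not identically zero, so $d_K\ne0$.

A product of nonzero power series is nonzero. Hence $\det Q\not\equiv0$. $\square$

## 10 Conclusion

With a common conditioning set, non-intersecting paths characterize the rank condition. With separate conditioning sets they are neither necessary nor sufficient, and even when they are supplied the rank condition remains as hard as Edmonds' problem. Before the equations of an instrumental set are used, one should therefore reduce the set, check its circuits as in Theorem 3, or evaluate $\det Q$ at random parameters. We do not know the smallest size of a singular instrumental set, or whether one exists with conditioning sets that form a chain under inclusion.

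## Appendix

**Proof of Lemma 1:** If $U$ or $V$ belongs to $\mathbf W$, both sides are zero. Assume that neither does.

Expanding (1) with unit error variances gives $\Sigma=I+\Sigma'$. Here $\Sigma'_{UV}$ is the sum of $T(p)$ over the collider-free walks of positive length from $U$ to $V$. By (2),

$$\sigma_{UV\cdot\mathbf W}=\sigma_{UV}+\sum_{l\ge1}(-1)^l\,\Sigma'_{U\mathbf W}\,(\Sigma'_{\mathbf W\mathbf W})^{l-1}\,\Sigma'_{\mathbf WV}.$$

The right-hand side is a sum over walks $p$ from $U$ to $V$ in which some visits to $\mathbf W$ are marked, and every collider visit is among the marked ones. A walk with $l$ marks contributes $(-1)^lT(p)$.

A walk with a collider outside $\mathbf W$ has no such marking. If a walk makes a non-collider visit to $\mathbf W$, the markings with and without that visit cancel. The remaining walks are the open ones, and each has a single marking, with $l=k(p)$. $\square$
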